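# Parallel SGD: What is the least variance at a given averaging rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ workers run constant-step SGD on one quadratic objective and may average their models on a fraction $\zeta$ of the steps. Zhang, De Sa, Mitliagkas and Ré computed the asymptotic variance in one dimension when coin flips choose the averaging times. We study the least variance over all ways of choosing these times, including rules that watch the iterates. In their model we find its exact leading constant as $M\to\infty$. In any dimension, for nondegenerate noise and any step size at which one worker is almost surely stable, we determine the optimal trade-off up to constant factors in variance and rate, uniformly in $M$ and $\zeta$. If one worker's iterates have tail index $\kappa<2$ and $\zeta\log M$ is small, the optimum has order $M^{-1}(M/\zeta)^{2/\kappa-1}$, while every schedule chosen independently of the samples has infinite variance. The optimal order is attained by a rule in which each worker looks only at its own model.

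## 1 Introduction

In parallel SGD with model averaging, now usually called local SGD, workers take independent gradient steps and occasionally replace their models by the mean. Averaging costs communication, so one wants to know what a given amount of it can buy. Zhang et al. (2016) observed that, for quadratics, the answer depends on how the gradient variance grows away from the optimum. Their main result is an exact formula for the asymptotic variance in a scalar model, for one rule: average with probability $\zeta$ at each step.

Later work bounds the number of rounds that suffice for a linear speedup (Stich, 2019; Khaled et al., 2020; Woodworth et al., 2020), also under growing variance (Dieuleveut and Patel, 2019; Spiridonoff et al., 2021). Jain et al. (2018) treat mini-batch and one-shot averaging for least squares, and Mangold et al. (2025) expand the stationary bias and variance for small steps. These analyses fix the schedule in advance. Adaptive schedules, with upper bounds, were proposed by Kamp et al. (2018) and Wang and Joshi (2018). In control theory, event-triggered and periodic resets have been compared under additive noise (Åström and Bernhardsson, 2002; Meister et al., 2022). Separately, large steps are known to give SGD heavy tails (Gürbüzbalaban et al., 2021, 2022). We know of no earlier determination of the best variance at a given averaging rate when the noise depends on the iterate.

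Our contributions are the following.

- We characterize the optimal trade-off in any dimension through a truncated second moment of a single worker (Theorem 1). The lower bound covers every adaptive rule, even one that sees all models for free. The upper bound uses a local rule.
- We evaluate this trade-off for rare averaging and for phases of length proportional to $\log M$ (Corollary 1). Beyond the mean-square stability limit of one worker, the optimal variance is finite at every positive rate. No schedule fixed in advance has this property.
- In the model of Zhang et al., we find the exact optimal constant for many workers (Theorem 2). It is strictly smaller than theirs at every rate $\zeta<1$.

## 2 Formulation

We minimize $f=\mathbb E\tilde f$ over $\mathbb R^n$, where $\tilde f(w)=\frac12w^\top\tilde Hw-\tilde h^\top w$. The matrix $\tilde H$ is symmetric, $\mathbb E\tilde H\succ0$, and all coefficients are square integrable. We choose coordinates so that $w^*=0$, that is, $\mathbb E\tilde h=0$. With step size $0<\alpha<2/\|\mathbb E\tilde H\|$, an SGD step is

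$$w\mapsto Aw+B,\qquad A=I-\alpha\tilde H,\qquad B=\alpha\tilde h .$$

The mean $\bar A=\mathbb EA$ satisfies $\|\bar A\|<1$.

Let $x_t^y$ be the iterate of a single worker started at $y$, and put $x_t=x_t^0$. Then $x_t^y=\Pi_ty+x_t$ with $\Pi_t=A_t\cdots A_1$. We write

$$\langle x\rangle=1+\|x\|^2,\qquad m_q=\lim_{t\to\infty}\big(\mathbb E\|\Pi_t\|^q\big)^{1/t}=\inf_{t\ge1}\big(\mathbb E\|\Pi_t\|^q\big)^{1/t}\quad(0<q\le2).$$

**Parallelization.** All $M$ workers start at $w_0$ and use independent samples. After each step, a *rule* decides whether to replace every model by the mean $\bar w_t$. It may use the whole history and independent randomness. It is *oblivious* if its decisions are independent of the samples. A *phase* is the stretch between consecutive averages.

Let $w_{i,t}$ be worker $i$'s model after the decision at time $t$, and let $N_T$ count the averages up to time $T$. Define

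$$\text{rate}=\limsup_{T\to\infty}\frac{\mathbb EN_T}{T},\qquad V=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\bar w_t\|^2 .$$

Under every rule $\mathbb E\bar w_t=\bar A^tw_0\to0$, so $V$ is the asymptotic variance. We study

$$V^*(M,\zeta)=\inf\{V:\ \text{rate}\le\zeta\}.$$

**The scalar model.** Zhang et al. take $n=1$ and $\tilde H=c-\tilde b$, where $\tilde b$ and $\tilde h$ are independent and centered, with variances $\beta^2,\sigma^2>0$. Here $m_2=(1-\alpha c)^2+\alpha^2\beta^2$. For averaging with probability $\zeta$, their Lemma 1 gives

$$V=\frac{\alpha\sigma^2}{M}\Big(2c-\alpha c^2-\alpha\beta^2\frac{1+\eta/M}{1+\eta}\Big)^{-1},\qquad \eta=\frac{\zeta}{(1-\zeta)\alpha(2c-\alpha c^2)},\tag{1}$$

provided the bracket is positive. In their proof an average replaces a gradient step, while here it follows one. The two conventions give the same stationary equations.

### 2.1 Negative results

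When $m_2>1$, a lone worker is unstable in mean square. Oblivious rules then have to average often.

**Example 1: Coin flips.** In the scalar model, $P_t=\mathbb Ew_{i,t}^2$ satisfies $P_{t+1}\ge(1-\zeta)(m_2P_t+\alpha^2\sigma^2)$. Also $\mathbb E\bar w_{t+1}^2\ge\alpha^2\beta^2P_t/M$. So the rule behind (1) has $V=\infty$ whenever $\zeta\le1-1/m_2$, for every $M$.

**Example 2: Any oblivious rule.** Let $m_2>1$ and let Assumption 1 below hold. Conditioning on steps $2,\dots,k$ gives $\operatorname{tr}\operatorname{Cov}(x_k^y)\ge\lambda\langle y\rangle m_2^{k-1}$. A phase of $k$ steps from $y$ therefore ends with $\mathbb E\|\bar w\|^2\ge\lambda\langle y\rangle m_2^{k-1}/M$. Condition on the schedule, multiply over phases, and apply Jensen's inequality:

$$\mathbb E\|\bar w_T\|^2\ge m_2^T\Big(\frac{\lambda}{Mm_2}\Big)^{1+\mathbb EN_{T-1}} .$$

Hence every oblivious rule with rate below $\log m_2/\log(Mm_2/\lambda)$ has $V=\infty$.

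### 2.2 Model for Gradient Variance

The variance envelope of Zhang et al., an upper bound of the form $\beta^2\|w\|^2+\sigma^2$, holds automatically here. We assume that its order is attained in every direction.

**Assumption 1.** For some $\lambda\in(0,1]$, we have $\operatorname{Cov}(Ax+B)\succeq\lambda\langle x\rangle I$ for all $x$.

This holds in the scalar model. By compactness of the unit sphere, it also holds for least squares whenever the examples do not all lie on one quadric hypersurface. In particular it holds for large finite datasets in general position.

**Assumption 2.** $m_p<1$ for some $p\in(0,2]$.

Equivalently, the top Lyapunov exponent of $\Pi_t$ is negative. A single worker then has a stationary law, that of $x_\infty=\sum_{t\ge1}A_1\cdots A_{t-1}B_t$. Its variance may be infinite.

Finally, let

$$\mathcal T_M(X)=\bar AX\bar A+M^{-1}\mathbb E[(A-\bar A)X(A-\bar A)],$$

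and let $M_0$ be the least $M$ for which $\sum_{j\ge0}\mathcal T_M^j(I)$ converges. This is the number of workers that mini-batch averaging needs for mean-square stability. For $M<M_0$, every rule has $V=\infty$ (Appendix A.1).

Throughout, $C$ and the constants in $\asymp$ depend only on the law of $(A,B)$ and on $w_0$. They never depend on $M$, $K$ or $\zeta$.

### 2.3 Adaptive Averaging Analysis

For integers $M,K\ge1$, let $\Theta=\Theta(M,K)$ be the unique solution in $[1,\infty)$ of

$$\Theta=M\sum_{t=0}^{K-1}\mathbb E\min\{\langle x_t\rangle,\Theta\},\qquad\text{and put}\qquad v(M,K)=\frac{\Theta}{M^2K}.\tag{2}$$

Thus $Mv$ is the second moment of one worker, truncated at $\Theta$ and averaged over a phase of length $K$.

**Request rules.** A request rule has parameters $\theta,J,\ell,K$. A *cycle* is scheduled to consist of $J$ phases of $\ell$ steps, followed by one phase of $K$ steps. After any step at which no average is scheduled, each worker, holding model $w$, independently requests one with probability

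$$1-\exp\big(-\|w-w_0\|^2/\theta\big).$$

A request causes an immediate average and starts a new cycle. No messages are sent at other times. Local distance tests for averaging appear in Kamp et al. (2018), and randomized triggers of this exponential form appear in Han et al. (2015).

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $M\ge M_0$ and $K\ge1$.*

*(a) Every rule with rate at most $1/K$ has $V\ge v(M,K)/C$.*

*(b) Some request rule has $V\le Cv(M,K)$ and rate at most $C/K$.*

*(c) If $K\ge C\log(2M)$, the rate in (b) can be made at most $1/K$. In this range $V^*(M,1/K)\asymp v(M,K)$.*

*(d) If $m_1<1$, then for each $\varepsilon>0$ some request rule has $V\le C_\varepsilon v(M,K)$ and rate at most $(1+\varepsilon)/K$.*

The proof is in Appendix A. Solving (2) gives explicit rates, as shown in Appendix B.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $M\ge M_0$.*

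*(i) If $m_2<1$, then $V^*(M,\zeta)\asymp1/M$ for all $\zeta\in(0,1]$.*

*(ii) Suppose that $\mathbb P(\|x_\infty\|>r)\asymp r^{-\kappa}$ as $r\to\infty$. For $0<\zeta\le1/(C\log(2M))$,*

$$V^*(M,\zeta)\asymp\begin{cases}M^{-1}(M/\zeta)^{2/\kappa-1},&0<\kappa<2,\\ M^{-1}\log(2M/\zeta),&\kappa=2.\end{cases}$$

*(iii) If $m_1<1$ and $\tau>0$ is fixed, then as $M\to\infty$,*

$$V^*\Big(M,\frac1{\tau\log M}\Big)=M^{\Gamma(\tau)-2+o(1)},\qquad\Gamma(\tau)=\inf_{0<q\le2}\frac2q\big(1+\tau\log^+m_q\big).$$

The tail hypothesis in (ii) is the usual behavior of affine recursions (Kesten, 1973). Suppose that our assumptions hold and $m_\kappa=1$ for some $\kappa\in(0,2)$. Then $r^\kappa\mathbb P(\|x_\infty\|>r)$ has a positive finite limit in each of the following cases.

- $n=1$, and the law of $\log|A|$ given $A\neq0$ is nonarithmetic (Goldie, 1991, Theorem 4.1).
- The closed semigroup generated by the support of $A$ consists of invertible matrices, is strongly irreducible, contains a proximal matrix and has no invariant cone. In addition, $\mathbb E\big[\|A\|^\kappa\max(\|A\|,\|A^{-1}\|)^\epsilon\big]<\infty$ for some $\epsilon>0$. This is Theorem 5.2 of Guivarc'h and Le Page (2016), as stated for SGD by Damek and Mentemeier (2024).

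In (iii), the choice $q=2$ corresponds to the untruncated second moment. The passage to smaller $q$ is analogous to the transition for sums of random exponentials (Ben Arous et al., 2005).

### 2.4 Averaging with Many Workers

At a fixed rate we can compare with (1) exactly. The next result does not need Assumption 2. Its proof is in Appendix C.

**Theorem 2.** *In the scalar model, for every fixed $\zeta\in(0,1]$,*

$$\lim_{M\to\infty}MV^*(M,\zeta)=\frac{\alpha\sigma^2}{2c-\alpha c^2}\Big(1+\alpha^2\beta^2\sum_{j\ge1}m_2^{\,j-1}(1-j\zeta)_+\Big).$$

*The limit is attained by averaging at the times $\lceil r/\zeta\rceil$, $r=1,2,\dots$*

Summing a geometric series shows that the limit of $MV$ in (1) is the same expression with $(1-\zeta)^j$ in place of $(1-j\zeta)_+$. That limit is strictly larger for every $\zeta<1$. Its series can diverge, whereas the sum in Theorem 2 has finitely many terms.

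## 3 A Worked Example

Take the scalar model with $\alpha=1$ and $\tilde h$ uniform on $\{\pm1\}$. Let the sample curvature be $3/4$ with probability $208/215$, and $10$ otherwise. This is a finite sum of strongly convex quadratics, with $A\in\{1/4,-9\}$. Direct computation gives

$$m_1=\tfrac{23}{43},\qquad m_{3/2}=1,\qquad m_2=\tfrac{116}{43},\qquad\lambda=1,\qquad M_0=3.$$

Since $\log4/\log9$ is irrational, Goldie's theorem applies with $\kappa=3/2$. For $M\ge3$ we obtain the following comparison.

| Rule | Range of rates | Asymptotic variance |
|---|---|---|
| Coin flips | $\zeta\le73/116$ | $\infty$ |
| Any oblivious rule | $\zeta<\log m_2/\log(Mm_2)$ | $\infty$ |
| Best adaptive rule | $0<\zeta\le1/(C\log(2M))$ | $\asymp M^{-2/3}\zeta^{-1/3}$ |

## 4 Conclusions

The least variance at a given averaging rate is governed by a truncated second moment of one worker. In the scalar model, with a fixed rate and many workers, evenly spaced averages are asymptotically optimal. With rare averaging and heavy-tailed iterates, finite variance requires watching the iterates, and local requests achieve the optimal order.

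The results concern quadratic objectives. The constants, and the tuning of the request rule, depend on the problem and the step size. When $m_1\ge1$ and $K<C\log(2M)$, our bounds match only after a constant-factor change of rate. Theorem 1 does not cover a nonnegative Lyapunov exponent.

## A Proof of Theorem 1

By Jensen's inequality we may take $p\le1$ in Assumption 2. Then $\mathbb E\|\Pi_t\|^p\le C\rho^t$ for some $\rho<1$. Subadditivity of $\|\cdot\|^p$ gives $\sup_{t\le\infty}\mathbb E\|x_t\|^p<\infty$.

For $\theta\ge1$ put

$$\varphi_t(\theta)=\mathbb E\min\{\langle x_t\rangle/\theta,1\},\qquad\Phi_k(\theta)=\sum_{t<k}\varphi_t(\theta).$$

The function $\Phi_K$ decreases continuously and strictly from $K$ to $0$. Equation (2) reads $M\Phi_K(\Theta)=1$, so $\Theta$ is well defined. Since $\varphi_t(\theta)\ge1/\theta$, we have $\Theta\ge MK$.

### A.1 Second moments under an arbitrary rule

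Let $Q_t=\mathbb E\bar w_t\bar w_t^\top$, $\xi=A-\bar A$, $u_{i,t}=w_{i,t}-\bar w_t$ and $d_t=\sum_i\|u_{i,t}\|^2$. Averaging preserves the mean, and the next samples are independent of the past. Hence, with $(A,B)$ a fresh sample,

$$\begin{aligned}Q_{t+1}&=\bar AQ_t\bar A+M^{-2}\sum_i\mathbb E\big[(\xi w_{i,t}+B)(\xi w_{i,t}+B)^\top\big]\\&=\mathcal T_M(Q_t)+M^{-1}(\mathbb EBB^\top+E_t)+M^{-2}\sum_i\mathbb E[\xi u_{i,t}u_{i,t}^\top\xi].\end{aligned}$$

The cross term $E_t$ is linear in $\bar A^tw_0$, so it tends to zero. The first line and Assumption 1 give

$$\mathbb E\|\bar w_{t+1}\|^2\ge\lambda M^{-2}\sum_i\mathbb E\langle w_{i,t}\rangle\ge\lambda/M.\tag{3}$$

The second line gives $Q_{t+1}\succeq\mathcal T_M(Q_t)+\lambda I/(2M)$ for large $t$. Thus $V=\infty$ if $M<M_0$.

For $M\ge M_0$, let $X_M=\sum_j\mathcal T_M^j(I)$. Then $X_M\preceq X_{M_0}$ and $\mathcal T_M(X_M)=X_M-I$. The map $\mathcal T_M$ is self-adjoint for the trace inner product. Taking the trace of the second line against $X_M$ and telescoping yields

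$$\sum_{t<T}\mathbb E\|\bar w_t\|^2\le C\Big(1+\frac TM+\frac1{M^2}\sum_{t<T}\mathbb Ed_t\Big).\tag{4}$$

### A.2 Estimates for one worker

From $\langle x_t^y\rangle\le2\langle x_t\rangle+2\|\Pi_ty\|^2$ we get, for every $q\in(0,2]$,

$$\sum_{t<k}\mathbb E\min\{\langle x_t^y\rangle/\theta,1\}\le2\Phi_k(\theta)+2\big(\|y\|^2/\theta\big)^{q/2}\sum_{t<k}\mathbb E\|\Pi_t\|^q.\tag{5}$$

The first lemma shows that no starting point is much better than the optimum.

**Lemma 1.** *For a finite set $\mathcal I$ of times, let $\psi^y=\mathbb E\min\{\theta^{-1}\sum_{t\in\mathcal I}\langle x_t^y\rangle,1\}$. There is $c_1\in(0,1]$, independent of $\mathcal I,\theta,y$, such that*

$$c_1\psi^0\le\psi^y\le c_1^{-1}\langle y\rangle\psi^0 .$$

*Consequently $\varphi_t\ge c_1\varphi_u$ whenever $u\le t\le\infty$.*

*Proof.* The constant $1$ and the entries of $A$ and $B$ span a finite-dimensional subspace of $L^2$. On it the $L^1$ and $L^2$ norms are equivalent. By the Paley–Zygmund inequality, each $Y$ in this subspace satisfies $\mathbb P(|Y|\ge\|Y\|_2/C)\ge1/C$.

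Let $(u,r)\in\mathbb R^{n+1}$ be a unit vector and $Y=u^\top(Ay+B)+r$. Then

$$\mathbb EY^2\ge\lambda\langle y\rangle\|u\|^2+(u^\top\bar Ay+r)^2\ge\lambda/2,$$

because $r^2\le2(u^\top\bar Ay+r)^2+2\|u\|^2\|y\|^2$. Letting $x\to\infty$ along a ray in Assumption 1 also gives $\operatorname{Var}(u^\top Az)\ge\lambda$ for unit $u,z$. So there is $c_0\in(0,1]$ with

$$\mathbb P\big(|u^\top(Ay+B)+r|\ge c_0\big)\ge c_0,\qquad\mathbb P\big(|u^\top Az|\ge c_0\big)\ge c_0,\tag{6}$$

for unit $(u,r)$ in the first bound and unit $u,z$ in the second.

For $t\ge1$, the vector $(x_t^y,1)$ is a linear function of $\chi=(x_1^y,1)$. Therefore

$$\sum_{t\in\mathcal I}\langle x_t^y\rangle=\mathbf 1_{0\in\mathcal I}\langle y\rangle+\chi^\top W\chi,$$

where $W\succeq0$ depends only on the samples after the first. Condition on $W$. Applying (6) to its top eigenvector gives $\chi^\top W\chi\ge c_0^2\|W\|$ with probability at least $c_0$. The conditional mean of $\chi^\top W\chi$ is at most $C\langle y\rangle\|W\|$.

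Put $\psi_*=\mathbb E\min\{(\mathbf 1_{0\in\mathcal I}+\|W\|)/\theta,1\}$. Using concavity for the upper bound, we obtain

$$c_0^3\psi_*\le\psi^y\le C\langle y\rangle\psi_*.$$

Since $\psi_*$ does not depend on $y$, the first claim follows. The second follows from the Markov property at time $t-u$, or from stationarity if $t=\infty$. ∎

For $\mathcal I=\{t+1\}$ we have $\|W\|\ge\|A_{t+1}\cdots A_2\|^2$. So the proof also gives

$$\varphi_{t+1}(\theta)\ge c_0^3\,\mathbb E\min\{\|\Pi_t\|^2/\theta,1\}.\tag{7}$$

**Lemma 2.** *For all $k$ and all $\theta,L\ge1$,*

$$\sum_{t<k}\mathbb E\big[(\langle x_t\rangle/\theta)^{p/2};\ \langle x_t\rangle>\theta\big]\le C\Phi_k(\theta),\qquad\Phi_k(L\theta)\le CL^{-p/2}\Phi_k(\theta).$$

*Proof.* Let $\Lambda(x)=\sum_{t\ge0}\mathbb E\|\Pi_tx\|^p$. This function is subadditive, is at most $C\|x\|^p$, and satisfies $\mathbb E\Lambda(Ax)=\Lambda(x)-\|x\|^p$. Put $F(x)=\theta^{-p/2}\Lambda(x)\mathbf 1_{\langle x\rangle>\theta}$, and suppose that $\theta$ exceeds a large constant $\theta_0$.

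If $\langle x\rangle>\theta$, then

$$\mathbb EF(Ax+B)\le F(x)-\theta^{-p/2}\big(\|x\|^p-\mathbb E\Lambda(B)\big)\le F(x)-\tfrac12(\langle x\rangle/\theta)^{p/2}.$$

If $\langle x\rangle\le\theta$, then $F(x)=0$, and the general bound $F(z)\le C\langle z\rangle/\theta$ gives $\mathbb EF(Ax+B)\le C\langle x\rangle/\theta$.

Sum these inequalities along the chain. Since $F(x_0)=0$ and $F\ge0$, the first claim follows. For $\theta\le\theta_0$ it is immediate, because each term on the left is bounded and $\varphi_t(\theta)\ge1/\theta_0$.

For the second claim, bound $\min\{z/L,1\}$ by $z/L$ when $z\le1$ and by $(z/L)^{p/2}$ when $z>1$. ∎

**Lemma 3.** *Let $S_k^y=\sum_{t<k}\langle x_t^y\rangle$. There is $c_2\in(0,1]$ such that, for all $y$, $k$ and $\theta\ge1$,*

$$\mathbb E\exp(-S_k^y/\theta)\le\exp(-c_2\Phi_k(\theta)).$$

*Proof.* Let $g_t=\min\{\langle x_t\rangle/\theta,1\}$ and $G=\sum_{t<k}g_t$, so that $\mathbb EG=\Phi_k$. The Markov property, (5) with $q=p$, and Lemma 2 give

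$$\mathbb EG^2\le2\sum_{t<k}\mathbb E\Big[g_t\big(2\Phi_k+C(\langle x_t\rangle/\theta)^{p/2}\big)\Big]\le4\Phi_k^2+C\Phi_k .$$

By Cauchy–Schwarz, $\Phi_k^2\le\mathbb E\min\{G,1\}\cdot\mathbb E(G+G^2)$. Thus $\mathbb E\min\{G,1\}\ge\Phi_k/(C+4\Phi_k)$.

Suppose that $\Phi_k\le2$. As $S_k^0/\theta\ge G$, Lemma 1 gives $\mathbb E\min\{S_k^y/\theta,1\}\ge\Phi_k/C$. The claim follows from $e^{-z}\le1-\frac12\min\{z,1\}$.

Suppose instead that $\Phi_k>2$. Let $k_1\le k$ be the first index with $\Phi_{k_1}\ge1$, so $\Phi_{k_1}\le2$. Applying the previous case to successive blocks of length $k_1$ bounds the expectation by $\exp(-\lfloor k/k_1\rfloor/C)$. By (5) and the bound on $\mathbb E\|x_t\|^p$, each block contributes at most $C$ to $\Phi_k$. Hence $\Phi_k\le C\lfloor k/k_1\rfloor$. ∎

### A.3 The lower bound (a)

Fix a large constant $L$. By Lemma 2 there is a constant $L'$ with the following property: if $\Theta\ge L'$ and $\theta=\Theta/L'$, then $H_k:=M\Phi_k(\theta)$ satisfies $H_K\ge L$. If $\Theta<L'$, then $v\le L'/M$ and (3) already proves (a). So assume $\Theta\ge L'$.

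Put $\delta=M\varphi_{K-1}(\theta)$. Lemma 1 gives

$$H_k\ge L+c_1\delta(k-K)\quad(k\ge K),\qquad H_k\ge L-\delta(K-k)/c_1\quad(k\le K).\tag{8}$$

Taking $k=0$ shows that $\delta K\ge c_1L$.

Run $M$ independent workers from any common point, without averaging, and let $Z_k$ be the sum of their variables $S_k$. By Lemma 3, $\mathbb Ee^{-Z_k/\theta}\le e^{-c_2H_k}$. Set $\mu=c_1c_2/2$ and

$$Y=\inf_{k\ge0}\big\{Z_k/\theta-\mu\delta(k-K)\big\}.$$

We claim that $\mathbb EY\ge1$. Split the indices $k$ into three groups.

1. If $\delta(K-k)\ge c_1L/2$, the expression in braces is at least $\mu c_1L/2$.
2. For the other $k\le K$, it is at least $Z_{k_*}/\theta$, where $k_*$ is the least such index. By (8), $H_{k_*}\ge L/2$.
3. Divide the indices $k>K$ into blocks starting at $k_j=K+1+j\lceil1/\delta\rceil$, $j\ge0$. In block $j$ the expression is at least $Z_{k_j}/\theta-\mu\delta(k_j-K)-\mu$. Moreover $c_2H_{k_j}\ge c_2L+2\mu\delta(k_j-K)$ and $\delta(k_j-K)\ge j$.

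For $L$ large enough, it follows that

$$\mathbb Ee^{-Y}\le e^{-\mu c_1L/2}+e^{-c_2L/2}+\sum_{j\ge0}e^{-c_2L+\mu-\mu j}\le e^{-1}.$$

Jensen's inequality proves the claim. We also take $L\ge1/(\mu c_1)$, so that $\mu\delta K\ge1$.

Now consider any rule. Its averages divide the times $0,\dots,T-1$ into $R=1+N_{T-1}$ phases. At the start of each phase, define $Z_k$ and $Y$ from the actual future samples, as if no further average occurred. If the phase occupies $k$ of these times, its contribution to $\sum_t\sum_i\langle w_{i,t}\rangle$ is

$$Z_k\ge\theta\big(Y+\mu\delta(k-K)\big).$$

This holds pathwise, however $k$ was chosen. Each phase starts at a stopping time, so its $Y$ has conditional mean at least $1$. Summing over phases gives

$$\sum_{t<T}\sum_i\mathbb E\langle w_{i,t}\rangle\ge\theta\big(\mathbb ER+\mu\delta(T-K\,\mathbb ER)\big).$$

The right side is nonincreasing in $\mathbb ER$. If the rate is at most $1/K$, then $\mathbb ER\le T/K+o(T)$, so the right side is at least $\theta T/K-o(T)$. By (3), $V\ge\lambda\theta/(M^2K)=\lambda v/L'$. ∎

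### A.4 The upper bounds

Use a request rule with $\theta=L\Theta$ and $L\ge J+1$, where $\ell\le K$ if $J>0$. Let $R_T$ count the cycles begun before time $T$.

**Variance.** At a step with no scheduled average, let $D$ be the sum of the workers' squared distances to $w_0$ before the decision. Their squared distances to the mean sum to at most $D$. No request occurs with probability $e^{-D/\theta}$, and a request makes $d_t=0$. The conditional mean of $d_t$ is therefore at most

$$De^{-D/\theta}\le\theta(1-e^{-D/\theta}),$$

which is $\theta$ times the probability of a request. Every request starts a cycle, so $\sum_{t<T}\mathbb Ed_t\le\theta\,\mathbb ER_T$.

Also $R_T\ge T/((J+1)K)$ and $\theta\ge(J+1)MK$, so $T/M\le\theta R_T/M^2$. For $T\ge M$, (4) now gives

$$\sum_{t<T}\mathbb E\|\bar w_t\|^2\le C_3\,\theta M^{-2}\,\mathbb ER_T,\tag{9}$$

with $C_3$ independent of the parameters of the rule.

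**Rate.** Fix $\varepsilon\in(0,1)$. Call a cycle *good* if its starting point satisfies $\|y\|^2\le C_3\theta/(\varepsilon M^2)$. By (9), the expected number of other cycles is at most $\varepsilon\,\mathbb ER_T$.

Suppose that each good cycle finishes without a request with conditional probability at least $\pi$. A cycle without a request lasts at least $K$ steps, so $(1-\varepsilon)\pi\,\mathbb ER_T\le T/K+1$. Since $N_T\le(J+1)R_T$, we obtain

$$\text{rate}\le\frac{J+1}{(1-\varepsilon)\pi K},\qquad V\le\frac{C_3L}{(1-\varepsilon)\pi}\,v(M,K).\tag{10}$$

It remains to bound $\pi$. Consider a phase of scheduled length $k\le K$ that starts at $y$. It contains a request with probability $\mathbb E(1-e^{-U/\theta})$, where $U\le C\sum_i\sum_{t<k}\langle x_{i,t}^y\rangle$ is the sum of squared distances to $w_0$ along the uninterrupted trajectories. This probability is at most $r(y):=\mathbb E\min\{U/\theta,1\}$.

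Choose $s\ge2$ with $\mathbb E\|A\|^2\le s$ and $\mathbb E\langle Ax+B\rangle\le s\langle x\rangle$ for all $x$. Lemma 2 gives $M\Phi_K(\theta)\le CL^{-p/2}$. Lemma 1 and (5) then yield

$$r(y)\le CL^{-p/2}\langle y\rangle,\tag{11}$$

$$r(y)\le CL^{-p/2}+C_qM\big(\|y\|^2/\theta\big)^{q/2}\qquad\text{if }m_q<1,\tag{12}$$

$$r(y)\le CL^{-p/2}+CMs^k\|y\|^2/\theta.\tag{13}$$

**Proof of (b) for large $M$.** Take $\varepsilon=1/2$ and $\ell=\lfloor\log M/(2\log s)\rfloor$, so $s^\ell\le\sqrt M$. If $K\le\ell$, take $J=0$. By (13), a good cycle has a request with probability at most $C(L^{-p/2}+M^{-1/2})$.

Suppose that $K>\ell$. There is a constant $\nu>0$ such that $\|\bar A\|^{2\ell}+s^\ell/M\le M^{-\nu}\le1/2$ for all large $M$. Take $J=\lceil4/(\nu p)\rceil$.

Run a good cycle with its requests ignored, and let $y_0=y,y_1,\dots,y_J$ be the starting points of its phases. Independence of the workers gives $\mathbb E[\|y_{j+1}\|^2\mid y_j]\le M^{-\nu}\langle y_j\rangle$. By induction,

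$$\mathbb E\|y_j\|^2\le z_j+1,\qquad z_j=M^{-\nu j}\|y\|^2.$$

If $z_j\le1$, then (11) gives $\mathbb Er(y_j)\le CL^{-p/2}$. Otherwise $\mathbb E\|y_j\|^2\le4C_3\theta M^{-2-\nu j}$. In that case use (13) for $j<J$, and use (12) with $q=p$ and Jensen's inequality for $j=J$. In all cases,

$$\mathbb Er(y_j)\le C(L^{-p/2}+M^{-1/2}).$$

Choose the constant $L$ large, and let $M$ exceed a large constant $M_1$. A union bound over the phases gives $\pi\ge1/2$, whether $K\le\ell$ or $K>\ell$. Then (10) proves (b).

**Proof of (b) for $M\le M_1$.** Take $J=0$, $L=1$ and $\varepsilon=1/2$. For a good cycle, apply (12) with $q=p$ at the level $L'\Theta$. If $L'$ is a large constant, this gives $\mathbb E\min\{U/(L'\Theta),1\}\le1/2$. Hence $\mathbb P(U<L'\Theta)\ge1/2$, and we may take $\pi=e^{-L'}/2$ in (10).

**Proof of (c).** Since $M\Phi_K(\Theta)=1$, some $u$ with $\lfloor K/2\rfloor\le u<K$ satisfies $M\varphi_u(\Theta)\le2/K$. For $K\le t\le\infty$, separating the last $u$ steps as in (5) gives $\varphi_t(\Theta)\le2\varphi_u(\Theta)+C\rho^u$. When $K\ge C\log(2M)$, we conclude that

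$$M\varphi_t(\Theta)\le C/K\qquad(K\le t\le\infty).\tag{14}$$

Let $b$ be an integer at least as large as the constant in (b). By (14), $M\Phi_{bK}(\Theta)\le Cb$. Lemma 2 then gives $\Theta(M,bK)\le C\Theta(M,K)$. Apply (b) with $bK$ in place of $K$.

**Proof of (d).** If $m_1<1$, then $\mathbb E\|\Pi_t\|<1$ for some $t$. By dominated convergence, $m_q<1$ for some $q\in(1,2]$. Take $J=0$. By (12), a good cycle has a request with probability at most $CL^{-p/2}+C_\varepsilon M^{1-q}$. This is at most $\varepsilon$ once $L$ and $M$ exceed constants $L_\varepsilon$ and $M_\varepsilon$. Then (10) gives rate at most $(1-\varepsilon)^{-2}/K$, which suffices after rescaling $\varepsilon$.

For $M\le M_\varepsilon$, apply (c) with $\max\{K,K_0\}$ in place of $K$, where $K_0=\lceil C\log(2M_\varepsilon)\rceil$. This changes $K$ for only finitely many pairs $(M,K)$, so it affects only $C_\varepsilon$. ∎

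## B Proof of Corollary 1

**(i)** If $m_2<1$, Minkowski's inequality gives $\sup_t\mathbb E\langle x_t\rangle<\infty$. So $v(M,K)\le C/M$ for all $K$. Combine (3) with Theorem 1(c) for large $K$.

**(ii)** For $K\ge C\log(2M)$, Lemma 1 and (14) give $MK\varphi_\infty(\Theta)\asymp1$. Integrating the tail gives $\varphi_\infty(\theta)\asymp\theta^{-\kappa/2}$ for $\kappa<2$, and $\varphi_\infty(\theta)\asymp\theta^{-1}\log(2\theta)$ for $\kappa=2$. Thus $\Theta\asymp(MK)^{2/\kappa}$ or $\Theta\asymp MK\log(2MK)$, respectively. Apply Theorem 1(a) with $K=\lfloor1/\zeta\rfloor$ and Theorem 1(c) with $K=\lceil1/\zeta\rceil$.

**(iii)** We have $\Gamma((1+\varepsilon)\tau)\le(1+\varepsilon)\Gamma(\tau)$. By Theorem 1(a) and (d), it is enough to show that $\Theta=M^{\Gamma(\tau)+o(1)}$ whenever $K\sim\tau\log M$.

*Upper bound.* Fix $q$. Expanding $x_t$ into its $t$ summands gives, for $t<K$,

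$$\mathbb E\langle x_t\rangle^{q/2}\le CK^3\max_{u<K}\mathbb E\|\Pi_u\|^q\le M^{\tau\log^+m_q+o(1)}.$$

Therefore $1=M\Phi_K(\Theta)\le M^{1+\tau\log^+m_q+o(1)}\Theta^{-q/2}$. Optimize over $q$.

*Lower bound.* We use a form of the Cramér–Chernoff bound. If $X_i\ge0$ are i.i.d. with $0<\mathbb EX_1<\infty$, then

$$\mathbb E\min\{X_1\cdots X_j,1\}\ge e^{-o(j)}\Big(\inf_{0<r\le1}\mathbb EX_1^r\Big)^j.\tag{15}$$

To verify it, let $r_*$ minimize the continuous convex function $g(r)=\mathbb E[X_1^r;X_1>0]$ on $[0,1]$. Tilt each factor by the density $X^{r_*}\mathbf 1_{X>0}/g(r_*)$. With $S=\sum_{i\le j}\log X_i$, the left side of (15) equals

$$g(r_*)^j\,\mathbb E_*\exp\big(-r_*S^+-(1-r_*)S^-\big).$$

By optimality, $\mathbb E_*\log X_1\ge0$ if $r_*<1$, and $\mathbb E_*\log X_1\le0$ if $r_*>0$. The law of large numbers makes the exponent $o(j)$ in probability, which proves (15).

Fix a block length $b$. Condition on $A_b\cdots A_2$ and apply the second bound of (6) to its top right singular vector. For any unit $z$, this shows that $\|\Pi_bz\|$ stochastically dominates

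$$Y=c_0\|\Pi_{b-1}\|\,\iota,$$

where $\iota$ is an independent Bernoulli$(c_0)$ variable. By induction, $\|\Pi_{jb}\|$ dominates a product of $j$ independent copies of $Y$. Also $\mathbb EY^q\ge c_0^3m_q^{b-1}$. Taking $b=1$ gives $m_q\ge c_0^3$, so the convex function $\log m_q$ is bounded on $(0,2]$.

Let $0<\gamma<\Gamma(\tau)$, and define $G(q,\tau')=1+\tau'\log m_q-q\gamma/2$ for $\tau'\in[0,\tau]$. Then

$$\inf_q\max_{\tau'}G(q,\tau')\ge1-\gamma/\Gamma(\tau)>0.$$

The function $G$ is convex in $q$ and affine in $\tau'$, which ranges over a compact interval. So the infimum and maximum can be exchanged (Fan, 1953). Because $\log m_q$ is bounded, we can then find $\tau'$ in the open interval $(0,\tau)$ and $\delta>0$ with $G(q,\tau')\ge\delta$ for all $q$.

Apply (15) with $X=Y^2e^{-b\gamma/\tau'}$ and $j=\lfloor\tau'\log M/b\rfloor$. For all $q$ we have $\mathbb EX^{q/2}\ge C^{-1}e^{b(\delta-1)/\tau'}$, with $C$ independent of $b$. Together with (7), this gives

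$$M\varphi_{jb+1}(M^\gamma)\ge M^{\delta-O(1/b)-o(1)}.$$

Take $b$ large and then $M$ large. The right side exceeds $1$, and $jb+1<K$. Hence $\Theta>M^\gamma$. ∎

## C Proof of Theorem 2

Let $a=1-\alpha c$, $Q_t=\mathbb E\bar w_t^2$ and $P_t=M^{-1}\sum_i\mathbb Ew_{i,t}^2$. The recursion of Zhang et al.,

$$Q_{t+1}=a^2Q_t+\alpha^2(\sigma^2+\beta^2P_t)/M,\tag{16}$$

holds under every rule, by Appendix A.1. Let $\bar P=\limsup_TT^{-1}\sum_{t<T}P_t$. In $\sum_{t=1}^TQ_t$, the forcing term at time $u$ has weight $(1-a^{2(T-u)})/(1-a^2)$. Bound this weight above by $1/(1-a^2)$. For a lower bound, discard the last $j$ forcing terms and let $j\to\infty$. This gives

$$MV=\frac{\alpha(\sigma^2+\beta^2\bar P)}{2c-\alpha c^2}.\tag{17}$$

Put $u_k=\mathbb Ex_k^2=\alpha^2\sigma^2\sum_{j=1}^km_2^{j-1}$. Since $B$ is centered and independent of $A$, we have $\mathbb E(x_k^y)^2=m_2^ky^2+u_k$. Let $k_t$ be the number of steps since the last average, or since the start if there has been none. Put $J=\lceil1/\zeta\rceil$.

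*Lower bound.* Fix $\varepsilon\in(0,1)$ and $1\le j\le J$. The variables $(x_j^y)^2/\mathbb E(x_j^y)^2$ have mean one. By Cauchy–Schwarz they are bounded, for all $y$, by the integrable variable $\Pi_j^2/m_2^j+x_j^2/u_j$. So the weak law of large numbers holds uniformly in the starting points: for independent workers started at any $y_1,\dots,y_M$,

$$\frac1M\sum_i(x_{i,j}^{y_i})^2\ge(1-\varepsilon)u_j$$

with probability $1-o(1)$ as $M\to\infty$.

For each $j\le\min(J,t)$, apply this to the models at time $t-j$, continued without averaging. On the event $k_t\ge j$, the continued models are the actual ones. Hence, uniformly over $t$ and over rules,

$$P_t\ge(1-\varepsilon)\,\mathbb Eu_{\min(k_t,J)}-o(1)=(1-\varepsilon)\alpha^2\sigma^2\sum_{j=1}^Jm_2^{j-1}\,\mathbb P(k_t\ge j)-o(1).$$

At most $j(N_T+1)$ times $t<T$ have $k_t<j$. So at rate at most $\zeta$, the time average of $\mathbb P(k_t\ge j)$ has lower limit at least $(1-j\zeta)_+$. Substitute into (17), let $M\to\infty$, and then let $\varepsilon\to0$.

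*Upper bound.* Average at the times $\lceil r/\zeta\rceil$. Every phase has length $\lfloor1/\zeta\rfloor$ or $\lceil1/\zeta\rceil$, so the times with $k_t\ge j$ have density exactly $(1-j\zeta)_+$. Moreover

$$P_t=u_{k_t}+m_2^{k_t}Q_{t-k_t},\qquad k_t<J.$$

For large $M$, (16) then shows that $Q_t$ is bounded and that $\limsup_tQ_t=O(1/M)$, with $\zeta$ fixed. Thus

$$\bar P=\alpha^2\sigma^2\sum_{j\ge1}m_2^{j-1}(1-j\zeta)_++O(1/M),$$

and (17) completes the proof. ∎
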